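\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\textbf{Weighted uniform in bandwidth consistency of kernel density estimators: necessary and sufficient conditions and exact rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_{n,h}$ be a kernel estimator of a density $f$ on $\R^d$ and let $\psi$ be a possibly unbounded weight. We characterize the stochastic and the almost sure boundedness of $\sqrt{nh/|\log h|}\,\|\psi(f_{n,h}-\E f_{n,h})\|_\infty$, uniformly in $a_n\le h\le b_n$. The density is arbitrary, and $a_n$ may be as small as $c\log n/n$. For the bandwidths considered by Dony and Einmahl (2006), all their assumptions on $f$ can be replaced by the necessary condition $\|\psi\sqrt f\|_\infty<\infty$, and we identify the exact limits. For smaller bandwidths their tail condition on $\psi(X)$ is no longer sufficient. It has to be replaced by a condition on clusters of observations, which also enters the almost sure constant.
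\end{abstract}

\noindent\textbf{Keywords:} kernel density estimator, weighted sup-norm, uniform in bandwidth, law of the logarithm, clusters.\smallskip\\
\noindent\textbf{AMS Subject Classifications:} 60F15, 62G07, 60G70.

\section{Introduction}
Consider an i.i.d.\ sequence $X,X_1,X_2,\ldots$ in $\R^d$ with law $P$ and Lebesgue density $f$. Given a kernel $K$ and $0<h<1$, put
$$K_{t,h}(x)=K\Big(\frac{x-t}{h^{1/d}}\Big),\qquad f_{n,h}(t)=\frac1{nh}\sum_{i=1}^nK_{t,h}(X_i).$$
Let $\psi$ be a positive weight function on a Borel set $B$ with $P(B)=1$. This paper is about the random variables
$$\Delta_n=\sup_{a_n\le h\le b_n}\sqrt{\frac{nh}{|\log h|}}\;\sup_{t\in B}\psi(t)\,|f_{n,h}(t)-\E f_{n,h}(t)|.$$
A bound for $\Delta_n$ applies to every bandwidth in $[a_n,b_n]$, including those selected from the data or varying with $t$.

For bounded weights much is known. The exact almost sure rate for a single bandwidth sequence is due to Stute \cite{St}, Deheuvels \cite{De}, Einmahl and Mason \cite{EM00} and Gin\'e and Guillou \cite{GG}. Einmahl and Mason \cite{EM05} obtained the order of magnitude uniformly in the bandwidth. Varron \cite{V} and Varron and Van Keilegom \cite{VV} found the exact constant, uniformly in the bandwidth, on compact sets and for continuous densities. Recently Portier \cite{Po} gave non-asymptotic bounds which hold for all $t$ and $h$ and adapt to the local size of $f$. They contain a term of order $\log n/(nh)$ that does not depend on $t$, so they do not cover unbounded weights.

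Unbounded weights were treated by Gin\'e, Koltchinskii and Zinn \cite{GKZ} for $a_n=b_n$; see also \cite{GKS} for limit distributions. They found necessary and sufficient conditions for boundedness in terms of the tail of $\psi(X)$, as well as the limits. Dony and Einmahl \cite{DE} showed that the same tail conditions keep $\Delta_n$ bounded when $a_n<b_n$, with an unspecified constant. To our knowledge this is still the best uniform in bandwidth result for unbounded weights. Both \cite{GKZ} and \cite{DE} assume that
\begin{itemize}
\item $f$ is bounded, is continuous on $\{f>0\}$, and satisfies three conditions on the ratios $f(x+y)/f(x)$, called $(D.i)$, $(D.ii)$ and $(WD.ii)$ in \cite{DE};
\item $\|\psi f^\beta\|_\infty<\infty$ for some $0<\beta<1/2$;
\item $a_n$ and $b_n$ are regularly varying with indices in $(-1,0)$.
\end{itemize}
We shall remove all three groups of assumptions, and obtain necessary and sufficient conditions in the resulting generality. Throughout, $|\cdot|$ is the maximum norm on $\R^d$.

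\paragraph{Assumptions on the kernel.} $K$ is a real Borel function, not necessarily positive, which vanishes outside $[-1/2,1/2]^d$. With $\mathcal K=\{K_{t,h}:t\in\R^d,h>0\}$, we assume:
\begin{itemize}
\item[$(K.1)$] $\int K=1$ and $\kappa:=\sup|K|<\infty$.
\item[$(K.2)$] There are $C,\nu>0$ such that, for $0<\ep<1$ and every probability measure $\mu$, the class $\mathcal K$ is covered by $C\ep^{-\nu}$ balls of $L_2(\mu)$-radius $\kappa\ep$.
\item[$(K.3)$] Every function in $\mathcal K$ is a pointwise limit of functions from a fixed countable subclass.
\item[$(K.4)$] $K$ is continuous at $0$ and $K(0)=\kappa$.
\end{itemize}
The first three conditions are those of \cite{DE}. The last one is not used in any sufficiency statement or upper bound. The probability space is taken to be complete, so that $\Delta_n$, being a supremum of a jointly Borel function, is measurable.

\paragraph{Assumptions on the weight function.} We keep the following two conditions, which are contained in $(W.ii)$ and $(W.iii)$ of \cite{DE}.
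\begin{itemize}
\item[$(W.1)$] For each $\delta>0$ there are $c,h_0>0$ such that $\psi(x')\le c\,\psi(x)^{1+\delta}$ whenever $x,x'\in B$ and $|x-x'|\le h_0$.
\item[$(W.2)$] For each $r>0$, as $s\to0$,
$$\sup\{|\psi(x')/\psi(x)-1|:\ x,x'\in B,\ |x-x'|\le s,\ \psi(x)\le s^{-r}\}\to0.$$
\end{itemize}
In particular $\psi$ is continuous on $B$ and bounded away from zero.

\paragraph{Assumptions on the bandwidths.} We assume that $0<a_n\le b_n<1$, that $a_n$ is nonincreasing, that $b_n\to0$, and that $a_n\le n^{-\alpha}$ for some $0<\alpha<1$ and all large $n$. For almost sure statements we add the usual condition
\begin{equation}\label{bn}
|\log b_n|/\log\log n\to\infty .
\end{equation}

\medskip
No assumption is made on $f$. To state the results, set
$$\lambda_n(h)=\sqrt{nh|\log h|},\qquad\lambda_n=\lambda_n(a_n),\qquad\ell_n=|\log a_n|,\qquad u_n=\lambda_n/\ell_n=\sqrt{na_n/\ell_n}.$$
With essential suprema taken with respect to Lebesgue measure, and $\sup\emptyset=0$, let
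$$\sigma=\esssup_B\psi\sqrt f,\qquad\Sigma=\sqrt2\,\|K\|_2\,\sigma,\qquad\omega(y)=\esssup_{\{\psi>y\}}\psi^2f .$$
We call $\{x:|x-t|\le h^{1/d}/2\}$ the window of $(t,h)$, and write $\bar f_n(t)$ for the average of $f$ over the window of $(t,a_n)$. For $M>0$ define
\begin{equation}\label{J}
J_n(M)=n\,\E\big[w(X)^{k(X)}\,I\{\psi(X)>u_n\}\big],
\end{equation}
where $0^0=1$ and, suppressing $n$ and $M$,
$$k(x)=\Big\lfloor\frac{M\lambda_n}{\psi(x)}\Big\rfloor,\qquad w(x)=\min\Big\{1,\frac{u_n\psi(x)\bar f_n(x)}M\Big\}.$$
An observation at $x$ needs about $k(x)$ close neighbours to push $\Delta_n$ above $\kappa M$. Its expected number of neighbours is $na_n\bar f_n(x)$, and $w(x)$ is essentially the ratio of the expected to the required number. Thus $J_n(M)$ measures the expected number of such clusters. The clusters of size one, for which $k(x)=0$, show that for large $n$
\begin{equation}\label{single}
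J_n(M)\ge n\PP\{\psi(X)>M\lambda_n\}.
\end{equation}

\begin{theo}\label{T1}
Under the above hypotheses, $\lim_{x\to\infty}\limsup_n\PP\{\Delta_n>x\}=0$, that is, $\Delta_n$ is stochastically bounded, if and only if
\begin{equation}\label{C0}
\liminf_{n\to\infty}\frac{na_n}{\log n}>0,\qquad\sigma<\infty,
\end{equation}
and
\begin{equation}\label{C1}
\lim_{M\to\infty}\limsup_{n\to\infty}J_n(M)=0.
\end{equation}
\end{theo}

\begin{theo}\label{T2}
Assume also \eqref{bn}, and let
$$\Gamma=\inf\Big\{M>0:\sum_nJ_n(M)/n<\infty\Big\}\in[0,\infty].$$
Then $\limsup_n\Delta_n$ is almost surely constant, and it is finite if and only if \eqref{C0} holds and $\Gamma<\infty$. If $na_n/\log n\to\infty$ and $\omega(y)\to0$ as $y\to\infty$, then
\begin{equation}\label{exact}
\limsup_{n\to\infty}\Delta_n=\max\{\Sigma,\kappa\Gamma\}\qquad\text{a.s.}
\end{equation}
\end{theo}

\paragraph{Remark.} The criteria do not involve $b_n$, so the whole range $[a_n,b_n]$ behaves like its left endpoint. The condition $\omega(y)\to0$ holds whenever $\|\psi f^\beta\|_\infty<\infty$ for some $0<\beta<1/2$. When the two extra conditions for \eqref{exact} fail, Theorem \ref{T2} still decides whether the limit superior is finite, but does not give its value.

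\medskip
There are two important situations in which only clusters of size one matter. The first is that of regularly varying $a_n$. Put $W_n=\max_{i\le n}\psi(X_i)/\lambda_n$.

\begin{theo}\label{T3}
Let $a_n$ be regularly varying with index in $(-1,0)$.
\begin{itemize}
\item[(i)] $\Delta_n$ is stochastically bounded if and only if $\sigma<\infty$ and
\begin{equation}\label{tail}
\limsup_{n\to\infty}n\PP\{\psi(X)>\lambda_n\}<\infty.
\end{equation}
In this case $\Delta_n-\max\{\Sigma,\kappa W_n\}\to0$ in probability.
\item[(ii)] Assume \eqref{bn}. If $\sigma<\infty$ and
\begin{equation}\label{series}
\sum_n\PP\{\psi(X)>\lambda_n\}<\infty,
\end{equation}
then $\Delta_n\to\Sigma$ almost surely. Otherwise $\limsup_n\Delta_n=\infty$ almost surely.
\end{itemize}
\end{theo}

\paragraph{Remark.} The almost sure convergence in (ii) does not use $(K.4)$ either. Hence Theorem \ref{T3} contains Theorems 1.1 and 1.2 of \cite{DE}, where $B=\{f>0\}$, and it replaces the unspecified bound of the latter by a limit. The form of the limits is the one found in \cite{GKZ} for a single bandwidth and a regular density. Here $f$ may be discontinuous and may have zeros. For instance, take $B=\R$, $f(x)$ proportional to $e^{-|x|}\sin^2x$, $\psi(x)=e^{\beta|x|}$ with $\beta>0$, and $a_n=n^{-\alpha}$. Under \eqref{bn}, $\Delta_n\to\Sigma$ a.s.\ if and only if $2\beta\le1-\alpha$.

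In case (ii) it follows that, almost surely, for every $\ep>0$ and all large $n$, any bandwidth $\hat h=\hat h(X_1,\ldots,X_n;t)\in[a_n,b_n]$ satisfies
$$\psi(t)\,\big|f_{n,h}(t)-\E f_{n,h}(t)\big|_{h=\hat h}\le(\Sigma+\ep)\sqrt{|\log\hat h|/(n\hat h)}\qquad\text{for all }t\in B.$$

\medskip
The second situation is that of a positive density which does not oscillate too fast. Let
$$\Gamma_1=\inf\Big\{M>0:\sum_n\PP\{\psi(X)>M\lambda_n\}<\infty\Big\}.$$

\begin{theo}\label{T4}
Let $B=\R^d$, and suppose that for each $\delta>0$ there are $c,h_0>0$ such that
\begin{equation}\label{D}
f(x')\ge c\,f(x)^{1+\delta}\qquad\text{whenever }|x-x'|\le h_0.
\end{equation}
Suppose that $na_n$ is nondecreasing and that $u_n$ is asymptotically equivalent to a positive nondecreasing sequence. Then $\Delta_n$ is stochastically bounded if and only if $W_n$ is. Under \eqref{bn}, $\limsup_n\Delta_n<\infty$ a.s.\ if and only if $\Gamma_1<\infty$, and if in addition $u_n\to\infty$, then
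$$\limsup_{n\to\infty}\Delta_n=\max\{\Sigma,\kappa\Gamma_1\}\qquad\text{a.s.}$$
\end{theo}

\paragraph{Remark.} Condition \eqref{D} is one half of $(D.i)$ in \cite{DE}, and the theorem covers $a_n=c(\log n)^\gamma/n$ for all $\gamma\ge1$. If $f$ is standard normal on $\R$, $\psi(t)=1+|t|^{1+\gamma}$, $a_n=(\log n)^\gamma/n$ and $\gamma>1$, then $\Gamma_1=2^{(1+\gamma)/2}$. For regularly varying $a_n$ with index in $(-1,0)$, by contrast, $\Gamma_1$ can only be $0$ or $\infty$.

\medskip
In general, larger clusters cannot be neglected.

\begin{prop}\label{P}
Let $d=1$, $\gamma>1$, $0<\beta<1/2$ and $\theta=1/\beta-2$. Let $B$ be the union of the intervals $I_j=(2j,\,2j+e^{j/\beta-j^\gamma})$ over all integers $j\ge1$ with $j/\beta\le j^\gamma$. On $I_j$ put $\psi=e^j$ and $f=c_0e^{-j/\beta}$, where $c_0$ is the normalizing constant. For large $n$ define $a_n<1/e$ by $\log\lambda_n=(\log n)^{1/\gamma}$. Then $\Gamma_1=1$, whereas
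$$\Gamma=\begin{cases}1,&\gamma<2,\\ \max_{k\ge0}\,(k+1)e^{-k\theta/2},&\gamma=2,\\ \infty,&\gamma>2.\end{cases}$$
Under \eqref{bn}, formula \eqref{exact} applies. If $\gamma>2$, then $\Delta_n$ is not even stochastically bounded.
\end{prop}

Here $f$ and the weight $\psi/2$ satisfy all the assumptions that \cite{DE} imposes on the density and the weight, as well as \eqref{series}. So the theorems of \cite{DE} do not extend as they stand to all $a_n$ with $na_n/\log n\to\infty$.

\medskip
Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections 2, 3 and 4, and the last two results in Section 5. From \cite{GKZ} we take the idea of splitting the space according to the size of $\psi$ and using binomial bounds where $\psi$ is large. From \cite{EM05,DE} we take the geometric subdivision of $[a_n,b_n]$, combined with Talagrand's inequality. Poissonization and the counting of small clusters are familiar from the theory of random geometric graphs \cite{Pe}. What allows us to dispense with the regularity of $f$ is that the concentration inequality is applied to one cube at a time, at a level depending on the mass of the cube, and that clusters at all bandwidths are compared with those at $a_n$ by convexity.

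\section{Proof of Theorem 1.1}
\emph{The letters $c,C$ denote positive constants which may change from line to line. In this section they do not depend on the parameters $\ep,R,M$ introduced below, unless this is indicated. Inequalities are meant for all large $n$, and the threshold may depend on all parameters.}

\medskip
The first condition in \eqref{C0} is equivalent to $\liminf u_n>0$, and it implies $\alpha\log n\le\ell_n\le\log n$. Note also that $na_n=u_n\lambda_n$. Write $S_m(g)=\sum_{i\le m}(g(X_i)-\E g(X))$.

\begin{lem}\label{Lloc}
For a Borel set $A$ and $U,v>0$, let $\mathcal G$ be the class of all functions $g=a\,g_0I_A$ with $0\le a\le U$, $g_0\in\mathcal K$ and $\E g^2(X)\le v^2$. There is a constant $C$, depending only on $K$, such that for all $n\ge1$ and $x>0$,
$$\PP\Big\{\max_{m\le n}\sup_{g\in\mathcal G}|S_m(g)|>v\sqrt{2nx}+CU\big(\sqrt{nP(A)}+x\big)\Big\}\le e^{-x}.$$
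\end{lem}
\begin{proof}
By $(K.3)$ and dominated convergence we may restrict ourselves to a countable subclass, with $a$ rational. The class has envelope $G=\kappa UI_A$. Applying $(K.2)$ to $\mu(\cdot\,|A)$, we see that for every $\mu$ it is covered by $C\ep^{-\nu-1}$ balls of $L_2(\mu)$-radius $\ep\|G\|_{L_2(\mu)}$. The uniform entropy bound \cite[Theorem 2.14.1]{vW} therefore gives
$$E:=\E\sup_{\mathcal G}|S_n(g)|\le C\sqrt n\,\|G\|_{L_2(P)}=C\kappa U\sqrt{nP(A)}.$$
We now use Bousquet's form \cite{Bo} of Talagrand's inequality, in the maximal version of \cite[Theorem 3.3.9]{GN}. If the centered functions are bounded by $b$ and have variance at most $v^2$, then with probability at least $1-e^{-x}$,
$$\max_{m\le n}\sup_{\mathcal G}|S_m(g)|\le E+\sqrt{2(nv^2+2bE)x}+bx/3 .$$
The right side is at most $v\sqrt{2nx}+2E+4bx/3$, and we can take $b=2\kappa U$.
\end{proof}

We next record some consequences of $(W.2)$, assuming $\sigma<\infty$. Fix $r>0$. As $h\to0$, uniformly in $t\in B$ with $\psi(t)\le h^{-r}$ and in $|x-t|\le4h^{1/d}$,
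\begin{equation}\label{flat}
\psi(x)=(1+o(1))\psi(t)\ \ (x\in B),\qquad\psi^2(t)f(x)\le(1+o(1))\,\omega(\psi(t)/2)\ \ (\text{a.e. }x).
\end{equation}
In particular, since $\omega\le\sigma^2$,
\begin{equation}\label{fbar}
\psi^2(t)\bar f_n(t)\le2\omega(\psi(t)/2)\le2\sigma^2\qquad\text{if }\psi(t)\le2n.
\end{equation}

We begin with the upper bounds. Up to and including Lemma \ref{Lheavy} we assume \eqref{C0} and
\begin{equation}\label{mom}
\E\psi^{p'}(X)<\infty\qquad\text{for some }p'>2,
\end{equation}
and we fix $p\in(2,p')$. Since $M\lambda_n\le n^{1/2-\alpha/4}$ for large $n$, inequality \eqref{single} shows that \eqref{mom} follows from \eqref{C1}, and also from $\Gamma<\infty$.

Let $\bar b_n=\sup_{m\ge n/2}b_m$, $h_j=2^{jd}a_n$ and $L_j=|\log h_j|$. We consider the $O(\log n)$ levels $j\ge0$ with $h_j\le\bar b_n$. At level $j$, partition $\R^d$ into a grid of half-open cubes $Q$ of volume $h_j$, and let $Q^+$ be the union of $Q$ and its $3^d-1$ neighbours. If $t\in Q$ and $h\le h_{j+1}$, the window of $(t,h)$ lies in $Q^+$. Let $\mathcal Q_j$ consist of the cubes which meet $B$ and have $P(Q^+)>0$; the others almost surely contribute nothing. For $Q\in\mathcal Q_j$ set
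$$\psi_Q=\sup_{Q\cap B}\psi,\qquad s_Q=\frac{\lambda_n(h_j)}{\psi_Q},\qquad\mu_Q=nP(Q^+),\qquad V_Q=\frac{\psi_Q^2P(Q^+)}{h_j},$$
$$N_Q=\#\{i\le n:X_i\in Q^+\},\qquad D_Q=\max_{m\le n}\ \sup_{t\in Q\cap B}\ \sup_{h_j\le h\le h_{j+1}}\frac{\psi(t)|S_m(K_{t,h})|}{\lambda_n(h)}.$$
Then
\begin{equation}\label{count}
\mu_Q=V_Qs_Q^2/L_j,\qquad D_Q\le\kappa(N_Q+\mu_Q)/s_Q .
\end{equation}
Let $\Delta_n^*$ be the supremum of $D_Q$ over all cubes of all levels. As $a_n$ is nonincreasing,
\begin{equation}\label{block}
\Delta_m\le\sqrt{n/m}\;\Delta_n^*,\qquad n/2\le m\le n.
\end{equation}

\begin{lem}\label{Lsum}
Uniformly in $j$ we have
$$\sum_{Q\in\mathcal Q_j}\psi_Q^pP(Q^+)\le C,\qquad\sum_{Q\in\mathcal Q_j}V_Q\le C/h_j,\qquad V_Q\le V^*,$$
where $V^*$ is a constant. Moreover, uniformly in $Q\in\mathcal Q_j$ and $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{star}
D_Q\le\min\big\{(1+o(1))\Sigma,\ \kappa\sqrt{2V_Q}\big\}\sqrt{x/L_j}+C/\sqrt{L_j}+Cx/s_Q .
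\end{equation}
\end{lem}
\begin{proof}
By $(W.1)$, $\psi_Q^p\le C\psi(x)^{p'}$ for $x\in Q^+\cap B$. Each point lies in $3^d$ of the sets $Q^+$, so \eqref{mom} gives the first bound. The second follows because $\psi$ is bounded away from zero.

Take $r=2/(p-2)$ and $t\in Q\cap B$. If $\psi(t)>h_j^{-r}$, the first bound yields $\psi^2(t)P(Q^+)\le C\psi(t)^{2-p}\le Ch_j^2$. Otherwise \eqref{flat} applies. In both cases $\psi^2(t)P(Q^+)\le Ch_j$, which gives $V_Q\le V^*$, and
$$\psi^2(t)\,\E K_{t,h}^2(X)\le(1+o(1))\,\sigma^2\|K\|_2^2\,h,\qquad h_j\le h\le h_{j+1}.$$
Hence the functions $g=\psi(t)K_{t,h}/\lambda_n(h)$ which occur in $D_Q$ satisfy
$$n\E g^2(X)\le\min\{(1+o(1))\Sigma^2/2,\ \kappa^2V_Q\}/L_j.$$
Now apply Lemma \ref{Lloc} with $A=Q^+$ and $U=1/s_Q$, noting that $U\sqrt{nP(A)}=\sqrt{V_Q/L_j}$.
\end{proof}

Choose $\zeta>0$ with $p(1/2-\zeta)>1$, and let $R\ge1$. We call a cube
\begin{itemize}
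\item \emph{light} if $s_Q\ge R\ell_n$,
\item \emph{remote} if $s_Q<R\ell_n$ and $\psi_Q>n^{1/2-\zeta}$,
\item \emph{heavy} if $s_Q<R\ell_n$ and $\psi_Q\le n^{1/2-\zeta}$.
\end{itemize}

\begin{lem}\label{Llight}
There is a constant $C_1$ such that, for $0<\ep<1$ and $R\ge1$, outside an event of probability at most $C_\ep\bar b_n^{\,\ep}+n^{-c}$, all remote cubes have $N_Q=0$, and all light and remote cubes have
$$D_Q\le(1+\ep)\Sigma+C_1/R.$$
\end{lem}
\begin{proof}
By Lemma \ref{Lsum}, the sum of $\mu_Q$ over all remote cubes is $O(n^{1-p(1/2-\zeta)}\log n)$. So with the required probability they all have $N_Q=0$, and then $D_Q\le\kappa\sqrt{\mu_QV_Q/L_j}=o(1)$ by \eqref{count}.

Consider the light cubes with $P(Q^+)<n^{-2}$. For these, $\PP\{N_Q\ge3\}\le\mu_Q^3\le P(Q^+)/n$, and the sum of these bounds is $O(\log n/n)$. If $N_Q\le2$, then $D_Q\le3\kappa/\ell_n=o(1)$.

For the remaining light cubes we use \eqref{star} with
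$$x=x_Q:=(1+\ep)L_j+\log(V^*/V_Q).$$
Since $V_Q\ge cn^{-2}$, we have $x_Q\le C\ell_n$, and so $x_Q/s_Q\le C/R$. The first term in \eqref{star} is at most
$$(1+o(1))\sqrt{1+\ep}\;\Sigma+\kappa\sqrt{2V_Q\log(V^*/V_Q)/L_j}=\sqrt{1+\ep}\;\Sigma+o(1),$$
because $v\log(V^*/v)$ is bounded on $(0,V^*]$. The exceptional probabilities add up to at most
$$\sum_jh_j^{1+\ep}\sum_{Q\in\mathcal Q_j}V_Q/V^*\le C\sum_jh_j^\ep\le C_\ep\bar b_n^{\,\ep}.\qedhere$$
\end{proof}

If $h_j\ge n^{-\zeta}$, a cube which is not light has $\psi_Q>n^{(1-\zeta)/2}/(R\log n)$ and is remote. So heavy cubes occur only at levels with $h_j<n^{-\zeta}$. At these levels
\begin{equation}\label{tau}
\zeta\ell_n\le L_j\le\ell_n,\qquad\tau_j:=\lambda_n(h_j)/\lambda_n\ge\max\{1,\sqrt\zeta\,2^{j/2}\}.
\end{equation}
For a heavy cube, \eqref{flat} applies with $r=1/\zeta$, and $\psi_Q>u_n/R$. Writing $\omega_n=\omega(u_n/(3R))$, we get uniformly in $x\in Q^+\cap B$,
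\begin{equation}\label{heavy}
\psi(x)=(1+o(1))\psi_Q,\qquad\psi_Q^2\bar f_n(x)\le C\omega_n,\qquad V_Q\le C\omega_n.
\end{equation}
The next lemma is the main step. It shows that clusters at all levels together are controlled by $J_n(M)$.

\begin{lem}\label{Lheavy}
For $0<\ep<1$ there are $c_\ep,C_\ep>0$ with the following property. If $R\ge1$, $M\ge\ep$ and $R\omega_n\le c_\ep M$ for all large $n$, then
$$\PP\{D_Q>(1+3\ep)\kappa M\text{ for some heavy }Q\}\le C_\ep(J_n(M)+1/n).$$
\end{lem}
\begin{proof}
By \eqref{count}, \eqref{tau} and \eqref{heavy}, we have $\mu_Q/s_Q\le CR\omega_n\le\ep M$ if $c_\ep$ is small. It is therefore enough to bound the probability that $N_Q>m_Q:=\lfloor(1+2\ep)Ms_Q\rfloor$ for some heavy $Q$.

Let $P'$ be the restriction of $P$ to $\{\psi\le M\lambda_n\}$, and let $N_Q'$ count only the observations in this set. By \eqref{single}, $N_Q'=N_Q$ for all $Q$ outside an event of probability at most $J_n(M)$.

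Fix a heavy $Q\in\mathcal Q_j$ and write $m=m_Q$. Split $Q^+$ into $6^dh_j/a_n$ cubes $Q'$ of side $a_n^{1/d}/2$. For $x\in Q'$ we have $P'(Q')\le a_n\bar f_n(x)$. Hence, by H\"older's inequality,
$$P'(Q^+)^{m+1}\le(6^dh_j/a_n)^m\sum_{Q'}P'(Q')^{m+1}\le\int_{Q^+}(6^dh_j\bar f_n)^m\,dP'.$$
Since $(m+1)!\ge((m+1)/e)^m\ge(Ms_Q/e)^m$, it follows that
\begin{equation}\label{bin}
\PP\{N_Q'>m\}\le\frac{(nP'(Q^+))^{m+1}}{(m+1)!}\le n\int_{Q^+}z^m\,dP',\qquad z(x):=\frac{e\,6^dnh_j\bar f_n(x)}{Ms_Q}.
\end{equation}
Now $nh_j/s_Q=\psi_Q\lambda_n(h_j)/L_j=\psi_Q^2s_Q/L_j$. By \eqref{tau} and \eqref{heavy}, these two expressions give, for $x\in Q^+\cap B$,
$$z(x)\le C_2\tau_j\,u_n\psi(x)\bar f_n(x)/M\qquad\text{and}\qquad z(x)\le CR\omega_n/M,$$
where $C_2\ge1$ is a constant. Put $b=2/(\alpha\ep)$, and choose $z_0\in(0,1)$ so small that
$$C_2\tau z_0^{\ep\tau}\le e^{-\tau-b}\qquad\text{for all }\tau\ge1.$$
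If $c_\ep$ is small enough, then $z(x)\le z_0$, and therefore also $z(x)\le C_2\tau_jw(x)$.

Let $x\in Q^+\cap B$ with $\psi(x)\le M\lambda_n$, so that $k=k(x)\ge1$. By \eqref{heavy},
$$(1+2\ep)Ms_Q\ge(1+\ep)\tau_jk\ge k+\ep\tau_jk.$$
Thus $m\ge k$ and $m-k\ge\ep\tau_jk-1$. Consequently
$$z(x)^m\le(C_2\tau_jw(x))^k\,z_0^{\ep\tau_jk-1}\le z_0^{-1}e^{-\tau_j}\,w(x)^ke^{-bk}.$$
If $\psi(x)\le u_n$, then $k\ge M\ell_n-1$, and so $e^{-bk}\le e^bn^{-2}$. Summing \eqref{bin} over all heavy cubes, we obtain the bound
$$3^dz_0^{-1}\big(J_n(M)+e^b/n\big)\sum_je^{-\tau_j}.$$
The last sum is bounded, by \eqref{tau}.
\end{proof}

Under the assumptions of Lemma \ref{Lheavy}, the last two lemmas yield
\begin{equation}\label{upper}
\PP\big\{\Delta_n^*>\max\{(1+\ep)\Sigma+C_1/R,\ (1+3\ep)\kappa M\}\big\}\le C_\ep\big(J_n(M)+\bar b_n^{\,\ep}+n^{-c}\big).
\end{equation}
Take $\ep=1/2$ and $R=1$. Since $\omega_n\le\sigma^2$, every large $M$ is admissible. This proves that \eqref{C0} and \eqref{C1} are sufficient.

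\medskip
We turn to the lower bounds, for which \eqref{C0} and \eqref{mom} are no longer assumed.

\begin{lem}\label{Lgauss}
(a) If $\liminf u_n>0$, then $\liminf_n\Delta_n\ge\Sigma$ almost surely, whether or not $\Sigma$ is finite.

(b) If $u_n\to0$ along a subsequence, then $\Delta_n\to\infty$ in probability along it.
\end{lem}
\begin{proof}
Let $0<\sigma'<\sigma$. There is a bounded set $E\subset B$ of positive Lebesgue measure on which $\psi\sqrt f\ge\sigma'$ and both $\psi$ and $f$ are bounded. By Lebesgue's differentiation theorem and Egorov's theorem, we may assume that
\begin{equation}\label{leb}
\sup_{t\in E}\ \frac1{a_n}\int_{|x-t|\le a_n^{1/d}/2}|f(x)-f(t)|\,dx\to0.
\end{equation}
A maximal subset $T_n$ of $E$ with mutual distances greater than $a_n^{1/d}$ has at least $c/a_n$ points, and their windows are disjoint. Let $N$ be Poisson with mean $n$, independent of the sample. The variables
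$$Y_t=\psi(t)\Big(\sum_{i\le N}K_{t,a_n}(X_i)-n\E K_{t,a_n}(X)\Big),\qquad t\in T_n,$$
are independent. As $\PP\{N=n\}\ge1/(e\sqrt n)$,
$$\PP\{\Delta_n\le x\}\le e\sqrt n\,\exp\Big(-\sum_{t\in T_n}\PP\{|Y_t|>x\lambda_n\}\Big).$$
It suffices to show that the sum in the exponent exceeds a positive power of $n$. This is needed for each $0<x<\sqrt2\|K\|_2\sigma'$ in case (a), and for each $x>0$ in case (b).

(a) Let $g=\pm\psi(t)K_{t,a_n}(X)$, with the sign chosen so that $\E g^3\ge0$, and let $Y=\pm Y_t$ with the same sign. By \eqref{leb},
$$v:=\operatorname{Var}Y=n\E g^2=(1+o(1))\,na_n\psi^2(t)f(t)\|K\|_2^2 .$$
Put $\Lambda(\vartheta)=\log\E e^{\vartheta Y}=n\E(e^{\vartheta g}-1-\vartheta g)$. For real $s$, both $s(e^s-1-s-s^2/2)$ and $s(e^s-1)$ are nonnegative. Hence, for $\vartheta\ge0$,
$$\Lambda'(\vartheta)\ge\vartheta v,\qquad\Lambda''(\vartheta)\le v+\|g\|_\infty\Lambda'(\vartheta).$$
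Take $x<x'<\sqrt2\|K\|_2\sigma'$ and $y=x'\lambda_n$, and solve $\Lambda'(\vartheta)=y$. Then $\vartheta\le y/v$. Under the law tilted by $e^{\vartheta Y}$, the variable $Y$ has mean $y$ and variance at most $z^2:=v+\|g\|_\infty y$. Chebyshev's inequality under this law gives
$$\PP\{Y\ge y-2z\}\ge\tfrac34e^{\Lambda(\vartheta)-\vartheta(y+2z)}\ge\tfrac34\exp\Big(-\frac{y^2}{2v}-\frac{2yz}v\Big).$$
Since $\lambda_n=na_n/u_n=O(na_n)$, we have $z=O(\sqrt{na_n})=o(\lambda_n)$ and $yz/v=O(\sqrt{\ell_n})$. Also $y^2/(2v)\le(1-2c)\ell_n$ for some $c>0$. Thus $\PP\{|Y_t|>x\lambda_n\}\ge a_n^{1-c}$ uniformly in $t$, as required.

(b) By $(K.4)$ and \eqref{leb}, the window of $t$ has probability at most $Ca_n$, and it contains a cube of probability at least $ca_n$ on which $K_{t,a_n}\ge\kappa/2$. Let $k=\lceil M\lambda_n\rceil$. With probability at least $e^{-Cna_n}(cna_n/k)^k$, the window contains exactly $k$ Poisson points, all of them in that cube. Since $na_n=o(\lambda_n)$, we then have $Y_t>x\lambda_n$, provided that $M$ was chosen large enough.

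If $k=1$, this probability is at least $c\,na_n$. If $k\ge2$, then $k\le2M\lambda_n$ and it is at least
$$e^{-Cu_n^2\ell_n}\big(cu_n/(2M)\big)^{2Mu_n\ell_n}=a_n^{o(1)}.$$
In both cases the sum over $T_n$ exceeds a positive power of $n$.
\end{proof}

Let $H_n=\{x\in B:u_n<\psi(x)\le n\}$, and let $J_n'(M)=n\int_{H_n}w^k\,dP$ be the corresponding part of \eqref{J}. Let $N_1,N_2,\ldots$ be independent Poisson variables with $\E N_n=n/2$, independent of the sample. Denote by $\mathcal F_n$ the $\sigma$-field generated by all the $N_m$ and by the $X_i$ with $i>n-N_n$.

\begin{lem}\label{Lclus}
Assume \eqref{C0}. For $0<\ep<1/4$ there is a $c_\ep>0$ with the following property. If $\omega(u_n/3)\le c_\ep M$ for all large $n$, then there are events $A_n\in\mathcal F_n$, depending only on $N_n$ and on the $X_i$ with $n/4<i\le n$, such that
$$\PP(A_n)\ge1-\exp(-c_\ep J_n'(M))-2\exp(-c\sqrt{\log n}),$$
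and, with a nonrandom $o(1)$,
$$\PP\{\Delta_n>(1-4\ep)\kappa M\mid\mathcal F_n\}\ge1-o(1)\qquad\text{on }A_n.$$
\end{lem}
\begin{proof}
The points $X_i$, $n-N_n<i\le n$, form a Poisson process $\Pi$ with intensity $nP/2$. (Add independent copies $X_0,X_{-1},\ldots$ if necessary.) Choose $\rho\le1/2$, the reciprocal of an integer, such that $K(y)\ge(1-\ep)\kappa$ for $|y|\le\rho$.

Consider a cube $Q\in\mathcal Q_0$ with $P(Q\cap H_n)>0$. There is a cube $Q'\subset Q^+$ of side $\rho a_n^{1/d}$ with $P(Q')\ge(\rho/3)^dP(Q^+)$. Pick $t_Q\in Q'\cap B$, and set
$$g_Q=\frac{\psi(t_Q)K_{t_Q,a_n}}{\lambda_n},\qquad s=\frac{\lambda_n}{\psi(t_Q)},\qquad m=\lfloor(1-\ep)Ms\rfloor,\qquad\mu=\frac n2P(Q').$$
By \eqref{flat}, $\psi(x)=(1+o(1))\psi(t_Q)$ for $x\in Q\cap H_n$. So \eqref{fbar} gives, for small $c_\ep$,
$$\bar\mu:=na_n\bar f_n(t_Q)\le3\omega(u_n/3)\,s\le\ep Ms/2.$$
Let $E_Q$ be the event that $\Pi$ has exactly $m+1$ points in $Q'$ and at most $\bar\mu$ points in the rest of the window of $(t_Q,a_n)$. On $E_Q$,
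\begin{equation}\label{big}
\sum_{x\in\Pi}g_Q(x)-\frac n2\E g_Q(X)\ge\frac\kappa s\Big((1-\ep)(m+1)-\frac32\bar\mu\Big)\ge(1-3\ep)\kappa M.
\end{equation}

We have $\mu\le\bar\mu/2\le m+1$ and $(m+1)!\le(2Ms)^m$. Applying Markov's inequality to the rest of the window, we find
$$\PP(E_Q)\ge\frac12e^{-\mu}\frac{\mu^{m+1}}{(m+1)!}\ge\frac\mu{2e}\Big(\frac\mu{2eMs}\Big)^m.$$
For $x\in Q\cap H_n$ we have $a_n\bar f_n(x)\le P(Q^+)$, and hence $w(x)\le2nP(Q^+)/(Ms)$. With $c_1=(\rho/3)^d/(8e)$ it follows that
$$\PP(E_Q)\ge c_1nP(Q)\,(c_1w(x))^m.$$
Furthermore, $M\lambda_n/\psi(x)\ge(1+\ep)m$, so that $k(x)-m\ge\max\{0,\ep m-1\}$. By \eqref{fbar}, $w(x)\le2\omega(u_n/3)/M\le w_0:=c_1^{1/\ep}$ if $c_\ep$ is small. Therefore
$$w(x)^{k(x)}\le w(x)^mw_0^{\ep m-1}=(c_1w(x))^m/w_0.$$
Integrating over $Q\cap H_n$ and summing over $Q$, we get $\sum_Q\PP(E_Q)\ge c_1w_0J_n'(M)$.

Sort the cubes into $5^d$ classes according to their grid coordinates modulo $5$. Within a class the windows are disjoint, so the events $E_Q$ are independent. Keep a class with the largest $\sum\PP(E_Q)$. Let $A_n$ be the event that $E_Q$ occurs for some $Q$ in this class and that $|N_n-n/2|\le\sqrt n(\log n)^{1/4}$. The first assertion now follows from the Chernoff bound for $N_n$, after decreasing $c_\ep$.

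On $A_n$, let $Q$ be the first cube, in a fixed enumeration, for which $E_Q$ occurs. By \eqref{fbar}, $n\E g_Q^2(X)\le2\kappa^2\sigma^2/\ell_n$. Hence replacing $n/2$ by $N_n$ changes the left side of \eqref{big} by $O((\log n)^{-1/4})$. Given $\mathcal F_n$, the remaining sum $S_{n-N_n}(g_Q)$ is centered with variance $O(1/\ell_n)$. Since $\Delta_n\ge S_n(g_Q)$, Chebyshev's inequality gives the second assertion.
\end{proof}

Suppose now that $\Delta_n$ is stochastically bounded. Lemma \ref{Lgauss} gives \eqref{C0}. Lemma \ref{Lclus} with $\ep=1/8$ then applies to all large $M$, and shows that
$$\lim_{M\to\infty}\limsup_{n\to\infty}J_n'(M)=0.$$
Since $M\lambda_n\le\sqrt n$ eventually, this implies $\PP\{\sqrt n<\psi(X)\le n\}\le1/n$ for all large $n$. Using this with $n^2,n^4,n^8,\ldots$ in place of $n$, we obtain $\PP\{\psi(X)>n\}\le2n^{-2}$. Hence, for every $M$,
\begin{equation}\label{JJ}
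0\le J_n(M)-J_n'(M)\le2/n,
\end{equation}
and \eqref{C1} follows. Theorem \ref{T1} is proved.\hfill$\square$

\section{Proof of Theorem 1.2}
By the Hewitt--Savage law, $\limsup_n\Delta_n$ is almost surely equal to a constant $\Delta\in[0,\infty]$. The following elementary lemma spares us any regularity of $J_n(M)$ as a function of $n$.

\begin{lem}\label{Lsub}
Let $p_n\ge0$ and $1<\varrho\le2$. If $\sum p_n/n<\infty$, there is a subsequence with $n_k\le\varrho n_{k-1}$ and $\sum p_{n_k}<\infty$. If $\sum p_n/n=\infty$, there is one with $n_k\ge4n_{k-1}$ and $\sum p_{n_k}=\infty$.
\end{lem}
\begin{proof}
In the first case, minimize $p_n$ over each block $[\varrho^{k/2},\varrho^{(k+1)/2})$, for large $k$. In the second, maximize it over each block $[4^k,4^{k+1})$, and keep either the even or the odd $k$.
\end{proof}

Assume \eqref{C0} and $\Gamma<\infty$, so that \eqref{mom} holds. By \eqref{bn}, $\sum\bar b_n^{\,\ep}/n<\infty$ for every $\ep>0$. Let $M>\Gamma$, and let $\ep,R,M$ satisfy the assumptions of Lemma \ref{Lheavy}. As $J_n(M)$ is nonincreasing in $M$, the right side $p_n$ of \eqref{upper} satisfies $\sum p_n/n<\infty$. Apply the Borel--Cantelli lemma along the subsequence of Lemma \ref{Lsub}, use \eqref{block}, and let $\varrho\downarrow1$. This gives
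\begin{equation}\label{asup}
\Delta\le\max\{(1+\ep)\Sigma+C_1/R,\ (1+3\ep)\kappa M\}.
\end{equation}
With $\ep=1/2$, $R=1$ and $M$ large we get $\Delta<\infty$. If $u_n\to\infty$ and $\omega(y)\to0$, then $\omega_n\to0$ for each $R$. In this case every $R\ge1$ and $M\ge\ep$ are admissible, and \eqref{asup} yields $\Delta\le\max\{\Sigma,\kappa\Gamma\}$.

Conversely, assume $\Delta<\infty$. Then $\Delta_n$ is stochastically bounded, so \eqref{C0} and \eqref{JJ} hold, and $\Delta\ge\Sigma$ by Lemma \ref{Lgauss}. We claim that
\begin{equation}\label{aslow}
\Delta\ge(1-4\ep)\kappa M
\end{equation}
whenever $0<M<\Gamma$ and $\ep,M$ satisfy the assumptions of Lemma \ref{Lclus}.

Indeed, $\sum J_n'(M)/n=\infty$ by \eqref{JJ}. Choose $n_k\ge4n_{k-1}$ with $\sum J'_{n_k}(M)=\infty$. The events $A_{n_k}$ are independent and $\sum\PP(A_{n_k})=\infty$, so infinitely many of them occur almost surely. Also $A_{n_l}\in\mathcal F_{n_k}$ for $l\ge k$. Decomposing according to the last $k\in[k_0,k_1]$ for which $A_{n_k}$ occurs, we obtain from Lemma \ref{Lclus}
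$$\PP\Big\{\max_{k_0\le k\le k_1}\Delta_{n_k}>(1-4\ep)\kappa M\Big\}\ge(1-o(1))\,\PP\Big(\bigcup_{k_0\le k\le k_1}A_{n_k}\Big),$$
where $o(1)\to0$ as $k_0\to\infty$, uniformly in $k_1$. Letting first $k_1\to\infty$ and then $k_0\to\infty$ proves \eqref{aslow}.

All large $M$ are admissible in Lemma \ref{Lclus}, so \eqref{aslow} forces $\Gamma<\infty$. If $u_n\to\infty$ and $\omega(y)\to0$, then all $M>0$ are admissible, and $\Delta\ge\kappa\Gamma$. This proves \eqref{exact} when $\Delta<\infty$. When $\Delta=\infty$, the first part of the proof shows that $\sigma$ or $\Gamma$ is infinite, so \eqref{exact} holds as well.\hfill$\square$

\section{Proof of Theorem 1.3}
Now $\lambda_n$ is regularly varying with some index $\eta\in(0,1/2)$. It has an asymptotic inverse $\lambda^\leftarrow$ which is regularly varying with index $1/\eta>2$; see \cite[Theorem 1.5.12]{BGT}. Condition \eqref{tail} says that $\PP\{\psi(X)>s\}=O(1/\lambda^\leftarrow(s))$, and \eqref{series} says that $\E\lambda^\leftarrow(\psi(X))<\infty$. Neither changes if $\lambda_n$ is multiplied by a constant. By \eqref{single}, the necessity statements therefore follow from Theorems \ref{T1} and \ref{T2}. Moreover, \eqref{series} implies \eqref{tail}, and it implies $W_n\to0$ almost surely.

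Assume $\sigma<\infty$ and \eqref{tail}. Then \eqref{C0} and \eqref{mom} hold. With $\xi=1+1/\eta$, Potter's bounds \cite[Theorem 1.5.6]{BGT} give
\begin{equation}\label{potter}
n\PP\{\psi(X)>y\lambda_n\}\le C(y^{-2}+y^{-\xi}),\qquad y\ge\ell_n^{-2}.
\end{equation}
In particular $W_n$ is stochastically bounded. Lemma \ref{Llight} still takes care of the light and the remote cubes. We need a different treatment of the heavy ones, since $\omega(y)$ need not tend to zero.

Fix $R$, on which constants may now depend, and let $1\le y\le R\ell_n$. On a heavy cube of level $j$ with $s_Q\le y$, we have $\psi>\tau_j\lambda_n/(2y)$ throughout $Q^+\cap B$. By \eqref{potter} and \eqref{tau},
\begin{equation}\label{mass}
\sum_{Q\text{ heavy},\ s_Q\le y}\mu_Q\le Cy^\xi\sum_j\tau_j^{-2}\le Cy^\xi .
\end{equation}
Let $\delta=1/(2\xi+8)$. We split the heavy cubes into three groups.

First take those with $s_Q>\ell_n^\delta$ and $\mu_Q\ge\ell_n^{-\xi-2}$. By \eqref{mass} there are $O(\ell_n^{2\xi+2})$ of them. Using \eqref{star} with $x=\ell_n^{\delta/2}$, we see that they all have $D_Q=o(1)$, outside an event of probability $O(\ell_n^{-2})$.

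Next take those with $s_Q>\ell_n^\delta$ and $\mu_Q<\ell_n^{-\xi-2}$. Here $\sum\mu_Q^2=O(\ell_n^{-2})$ by \eqref{mass}. Outside an event of this probability they all have $N_Q\le1$, and so $D_Q\le2\kappa\ell_n^{-\delta}$.

Finally take those with $s_Q\le\ell_n^\delta$. By \eqref{count}, $\mu_Q\le C\ell_n^{2\delta-1}$ and $\mu_Q/s_Q=o(1)$. Together with \eqref{mass} this gives, for $i=1,2$,
\begin{equation}\label{few}
\PP\{N_Q>i\text{ for some such }Q\}\le\sum\mu_Q^{i+1}\le C\ell_n^{\xi\delta+i(2\delta-1)}\le C\ell_n^{1/2-i}.
\end{equation}
If $N_Q\ge1$, then $1/s_Q\le(1+o(1))W_n$ by \eqref{heavy}. Hence $D_Q\le(1+o(1))\kappa N_QW_n+o(1)$.

Altogether, for $i=1,2$, outside an event of probability $O(\bar b_n^{\,\ep}+\ell_n^{1/2-i})$,
\begin{equation}\label{rv}
\Delta_n^*\le\max\{(1+\ep)\Sigma+C_1/R,\ (1+\ep)\,i\kappa W_n+o(1)\}.
\end{equation}

For (ii) we take $i=2$. Under \eqref{bn}, the exceptional probabilities $p_n$ satisfy $\sum p_n/n<\infty$. As $W_n\to0$ almost surely, Lemma \ref{Lsub} and \eqref{block} give $\limsup\Delta_n\le(1+\ep)\Sigma+C_1/R$ almost surely. Since $\ep$ and $R$ are arbitrary, Lemma \ref{Lgauss}(a) completes the proof of (ii).

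For (i) we take $i=1$ and obtain $\Delta_n\le\max\{\Sigma,\kappa W_n\}+o_{\PP}(1)$. In view of Lemma \ref{Lgauss}(a), it remains to show that $\Delta_n\ge\kappa W_n-o_{\PP}(1)$. Suppose that $W_n>\ep$, let $t$ be an observation at which the maximum is attained, and let $Q$ be the cube of level $0$ containing $t$. Then $s_Q\le1/\ep$. By Lemma \ref{Llight} and \eqref{few}, outside an event of probability $o(1)$, the cube $Q$ is heavy and $N_Q=1$. As $K(0)=\kappa$, evaluation at $(t,a_n)$ gives
$$\Delta_n\ge\kappa W_n-\kappa\mu_Q/s_Q=\kappa W_n-o(1).\eqno\square$$

\section{Proofs of Theorem 1.4 and Proposition 1.5}
In view of \eqref{single}, Theorem \ref{T4} follows from Theorems \ref{T1} and \ref{T2} and the next lemma. To see this, note that $W_n$ is stochastically bounded if and only if $\lim_M\limsup_nn\PP\{\psi(X)>M\lambda_n\}=0$. Note also that $\lambda_n$ is now nondecreasing, so the hypothesis of the lemma holds for every $M_0>\Gamma_1$.

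\begin{lem}
Under the assumptions of Theorem \ref{T4}, suppose that $\PP\{\psi(X)>M_0\lambda_m\}=O(1/m)$. Then $\sigma<\infty$, $\omega(y)\to0$, and for all sufficiently large $M$ there is a $c>0$ with
$$J_n(M)=n\PP\{\psi(X)>M\lambda_n\}+O(n^{-c}).$$
If $u_n\to\infty$, this holds for every $M>M_0$.
\end{lem}
\begin{proof}
Fix $0<\ep<1/3$, and $\delta>0$ with $(1-2\delta)(1+\ep)>1$. Since $a_m\ell_m$ is eventually nonincreasing, $\lambda_{m+1}/\lambda_m\to1$. We first show that for some $m_1$,
\begin{equation}\label{fsmall}
f(x)\le m^{\alpha\delta-1}\le a_m^{-\delta}/m\qquad\text{if }m\ge m_1\text{ and }\psi(x)>(1+\ep)M_0\lambda_m.
\end{equation}
For the first inequality we may take $m$ to be the largest such index, so that $\psi(x)\le2M_0\lambda_m\le m$. Let $\delta'>0$. By $(W.2)$, $\psi>M_0\lambda_m$ on the ball of radius $m^{-\delta'}$ around $x$. By \eqref{D}, this ball has probability at least $c\,m^{-d\delta'}f(x)^{1+\delta'}$. This probability is $O(1/m)$, and \eqref{fsmall} follows if $\delta'$ is small.

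With the same maximal $m$ we get $\psi^2(x)f(x)\le C\ell_ma_m^{1-\delta}$, so $\omega(y)\to0$. As \eqref{D} implies that $f$ is bounded, we also have $\sigma<\infty$.

Enlarge $m_1$ so that for $n\ge m\ge m_1$,
$$\lambda_{m+1}\le(1+\ep)\lambda_m,\qquad u_m\le(1+\ep)u_n,\qquad\ell_m\le a_m^{-\delta}.$$
Let $M\ge(1+\ep)^5M_0$. If $u_n$ is bounded, take $M$ large in addition. We have to bound $n\int w^k\,dP$ over the set $\{u_n<\psi\le M\lambda_n\}$. On this set $k\ge1$, and by \eqref{fbar}, $w\le2\omega(u_n/2)/M\le e^{-2/\alpha}$. Hence the points with $k(x)+1\ge\ell_n$ contribute $O(1/n)$.

The points with $\psi(x)\le(1+\ep)^2M_0\lambda_{m_1}$ are of this kind if $M$ is large, and they are eventually absent if $u_n\to\infty$. For any other point, let $m=m(x)\ge m_1$ be the largest index $m\le n$ with $\psi(x)>(1+\ep)^2M_0\lambda_m$, and put $\tau=u_n/u_m$. Then
\begin{equation}\label{kk}
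\psi(x)\le M\lambda_m,\qquad k(x)+1\ge(1+\ep)^2\frac{\lambda_n}{\lambda_m}=(1+\ep)^2\tau\frac{\ell_n}{\ell_m}\ge(1+\ep)\frac{\ell_n}{\ell_m}.
\end{equation}
For $m<n$ this follows from $\psi(x)\le(1+\ep)^3M_0\lambda_m$, and for $m=n$ from $k(x)\ge1$.

If $\tau>a_m^{-\delta}$, then \eqref{kk} gives $k(x)+1\ge\ell_n$, a case already settled. So let $\tau\le a_m^{-\delta}$. By \eqref{flat}, the bound \eqref{fsmall} holds throughout the window of $(x,a_n)$. Therefore
$$w(x)\le u_n\lambda_ma_m^{-\delta}/m=\tau a_m^{1-\delta}\le a_m^{1-2\delta}.$$
Also $n/m=\tau^2(\ell_n/\ell_m)a_m/a_n\le\ell_na_m^{1-2\delta}/a_n$. Since $a_m^{\ell_n/\ell_m}=a_n$, we obtain from \eqref{kk}
$$\frac nm\,w(x)^{k(x)}\le\frac{\ell_n}{a_n}\,a_m^{(1-2\delta)(k(x)+1)}\le\ell_n\,a_n^{(1-2\delta)(1+\ep)-1}\le n^{-2c}$$
for some $c>0$. Finally, $\PP\{m(X)\ge m\}=O(1/m)$ and $m(X)\le n$. So these points contribute $O(n^{-2c}\log n)$. As $\ep$ is arbitrary, the lemma is proved.
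\end{proof}

\paragraph{Proof of Proposition \ref{P}.} The intervals $I_j$ are at distance at least $1$ from each other, and $f$ and $\psi$ are constant on each of them. So $(W.1)$ and $(W.2)$ hold, and $\omega(y)\to0$ because $\psi^2f=c_0e^{-\theta j}$ on $I_j$. The sequence $a_n=n^{-1+o(1)}$ is eventually decreasing, and $u_n\to\infty$. Thus Theorems \ref{T1} and \ref{T2} apply.

Put $s=s_n=\log\lambda_n$, so that $n=\exp(s^\gamma)$. We have $P(I_j)=c_0\exp(-j^\gamma)$, and the number of $n$ with $M\lambda_n<e^j$ is asymptotic to $\exp((j-\log M)^\gamma)$. Hence $\sum_n\PP\{\psi(X)>M\lambda_n\}$ converges exactly when $M>1$. This gives $\Gamma_1=1$ and $\Gamma\ge1$.

Write $y=s-j$. The interval $I_j$ contributes to $J_n(M)$ only if $y<\log\ell_n=O(\log s)$, and on it $k=\lfloor Me^y\rfloor$. The difference $J_n(M)-n\PP\{\psi(X)>M\lambda_n\}$ comes from the $O(\log s)$ intervals with $-\log M\le y<\log\ell_n$. For these, $\bar f_n\le f$ on $I_j$, and
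$$u_n\psi f=c_0\ell_n^{-1}e^{-\theta s+(1+\theta)y}=e^{-(\theta+o(1))s}.$$
By convexity, $nP(I_j)=c_0\exp(s^\gamma-(s-y)^\gamma)\le c_0\exp(\gamma ys^{\gamma-1})$. So the contribution of $I_j$ is at most
\begin{equation}\label{term}
c_0\exp\big(\gamma ys^{\gamma-1}-k(\theta+o(1))s\big).
\end{equation}
If $y$ stays in a compact subset of $(0,\infty)$, then $nP(I_j)\to\infty$, while $na_nf\to0$ on $I_j$. Hence $I_j$ is longer than $a_n$, and $\bar f_n\ge f/2$ on it. For such $y$ the contribution equals
\begin{equation}\label{term2}
\exp\big((\gamma+o(1))ys^{\gamma-1}-k(\theta+o(1))s\big).
\end{equation}

If $\gamma<2$, then \eqref{term} is $O(e^{-cs})$ for $k\ge1$. As $\sum_nn^{-1}e^{-cs_n}\log s_n<\infty$, we get $\Gamma=1$.

If $\gamma>2$, choose $j$ with $1\le y<2$ in \eqref{term2}. Then $J_n(M)\to\infty$ for every $M$. Thus $\Gamma=\infty$, and \eqref{C1} fails.

Let $\gamma=2$ and $\Gamma^*=\max_{k\ge0}(k+1)e^{-k\theta/2}$. If $M>\Gamma^*$, then for some $c>0$ and all $k\ge1$,
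$$2y-k\theta<2\log((k+1)/M)-k\theta\le-ck.$$
So \eqref{term} is again exponentially small in $s$, and $\Gamma\le\Gamma^*$. Conversely, suppose that $M<(k_0+1)e^{-k_0\theta/2}$ for some $k_0\ge1$. Take a nondegenerate compact interval $Y\subset(k_0\theta/2,\ \log((k_0+1)/M))$. For $y\in Y$ we have $k\le k_0$, so \eqref{term2} tends to infinity. The sum of $1/n$ over the $n$ with $s_n\in\mathbb N+Y$ diverges. Hence $\Gamma\ge M$, and together with $\Gamma\ge1$ this shows that $\Gamma=\Gamma^*$.\hfill$\square$

\end{document}
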